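\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}

\title{Latching dynamics can sample any irreducible rational Markov chain:\\
symmetric Hebbian networks with slow depression and weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In priming and in free association a concept is followed by one of several
associates, with probabilities that are usually not symmetric. Latching dynamics is a
standard model of such sequences. However, it rests on a symmetric learning rule, and
Chossat, Krupa and Lavigne found that even short chains called for a gradient of weights
and for fine tuning. We prove that their model can generate every finite irreducible
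Markov chain with rational transition probabilities. From the chain we construct patterns
of three active neurons, and we store each of them once by the Hebbian rule. In a limit
where depression is slow and the noise consists of small random spikes of vanishing rate,
the sequence of concepts recalled after a cue converges in law to the chain. If the
neurons of the cue are presented in the opposite order, the same network generates the
time-reversed chain. One explicit open set of parameters serves for all chains. At a
fixed spike rate, and on a smaller open set, any given number of steps of the chain can
be reproduced to any given accuracy. The main tool is an explicit limiting formula for
the branching probabilities at a nondegenerate latching transition, valid for any
connectivity matrix.
\end{abstract}

\section{Introduction}

A word or an image (the prime) speeds up the processing of the items that tend to follow
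it (the targets). This effect is commonly interpreted as prediction, and prediction is
probabilistic. A prime has several targets, some more likely than others, and $B$ may
follow $A$ much more often than $A$ follows $B$. A network model of priming should
therefore be able to reproduce a whole matrix of transition probabilities.

In models of \emph{latching dynamics} \cite{Treves,Lerner} memories are stable patterns
of a Hebbian network. Adaptation or synaptic depression weakens the current pattern until
the activity jumps to an overlapping one. Russo et al.\ \cite{Russo} proposed to regard
the resulting transition probabilities as a rudimentary grammar. It is not clear which
grammars can arise in this way, because a symmetric Hebbian matrix does not record the
order of events.

Chossat, Krupa and Lavigne \cite{CKL} made latching accessible to analysis by describing
it as a heteroclinic chain along the edges of a cube. For patterns of two neurons they
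showed that the weights must increase along the chain. This excludes recurrence, and
auxiliary patterns were needed to make such weights Hebbian. They concluded that latching
is fragile and suggested that asymmetric learning might be the remedy. K\"oksal Ers\"oz
et al.\ \cite{K20} obtained chains with equal weights, running in either direction, by
letting noise cross small barriers. The choice between branches was then studied, largely
by simulation, in \cite{K22}. Recently Basu et al.\ \cite{Basu} asked whether
Hopfield-like units can latch in a structured way at all. Their mean-field theory, for
random patterns and adaptive thresholds, indicates that multi-state units are needed.
Prescribed random sequences have been obtained with directed connections, in branching
chains \cite{Jin}, designed heteroclinic networks \cite{AP} and trained recurrent
networks \cite{NLG}.

The aim of this work is to show that, in the model of \cite{CKL}, the symmetry of the
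Hebbian rule does not restrict the transition probabilities. Every finite irreducible
Markov chain with rational entries is the weak-noise limit of latching in a Hebbian
network whose patterns are suitably chosen. The same network produces the reversed chain,
given by Bayes' rule, when it is cued backwards (Theorem~\ref{t:markov}). The patterns
depend on the chain, but the values of the weights and of the parameters do not. To our
knowledge no limit theorem for the law of the itinerary was available for this model.

We use the elementary chains of \cite{CKL}, and the observation of \cite{K20} that unequal
depression can give a direction to a sequence. Our analysis of branching follows the
approach of Kifer \cite{Kifer} and Bakhtin \cite{Bakhtin}, who linearize near a saddle and
apply Duhamel's formula. Their theorems do not cover our situation, in which the noise is
a point process, the unstable eigenvalue is typically double, and each pattern is left
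through a dynamic bifurcation (see \cite{BG} for such bifurcations under Gaussian noise).

\section{Materials and Methods}

The network of \cite{CKL} has firing rates $x_i\in[0,1]$ and synaptic variables $s_i$,
$i=1,\dots,N$, which obey
\begin{align}
\dot x_i&=x_i(1-x_i)\,h_i(x,s),\qquad
h_i=-\mu x_i-I-\lambda\sum_j x_j+\sum_j J_{ij}s_jx_j,\label{e:x}\\
\dot s_i&=\eps\,(1-s_i-\rho x_is_i).\label{e:s}
\end{align}
The constants $\mu,I,\lambda>0$ are the inverse gain, the tonic inhibition and the
feedback inhibition. In the notation of \cite{CKL}, $\eps=1/\tau_r$ and $\rho=U\tau_r>0$.
We put $S=1/(1+\rho)$ and take $s$ in the invariant set $[S,1]^N$. A pattern is a vertex
$\xi\in\{0,1\}^N$, which we identify with its set of active neurons. As in \cite{CKL},
the Hebbian matrix of a family of learned patterns is
\begin{equation}\label{e:hebb}
J_{ij}=\sum_{\xi\ \mathrm{learned}}\xi_i\xi_j .
\end{equation}

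\medskip
\noindent{\bf Problem}: given a Markov chain on a set of concepts, find learned patterns,
all stable in the absence of depression, such that the network with the matrix
\eqref{e:hebb} recalls the concepts with the law of this chain.

\subsection{Effect of noise}

The noise in \cite{CKL} is a point process of random spikes which push the rates into the
interval $[0,1]$. We make this precise as follows. Each neuron has its own independent
Poisson process of rate $\nu$, and at each of its points
\[
x_i\longmapsto x_i+\eta\,(1-2x_i).
\]
We write $L=\log(1/\eta)$ and $\kappa=\nu L$. The network and $(I,\lambda,\mu,\rho)$ are
fixed, and we let $\eps\to0$ with
\[
\exp(-\eps^{-1/20})\le\eta\le\eps
\]
in one of two ways:
\begin{itemize}
\item[(W0)] $\nu\to0$, with $\nu\ge\eps^{1/20}$;
\item[(W1)] $\nu>0$ is fixed.
\end{itemize}
In (W0) the rate may decrease arbitrarily slowly, and $\kappa$ may tend to $0$, to
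$\infty$ or to anything in between. The exponents are not optimized.

Put $\beta=\eps^{2/5}$ and let $|\cdot|$ be the maximum norm. The network \emph{visits}
$\xi$ when $|x-\xi|\le\beta$. Its \emph{itinerary} is the sequence of learned patterns
that it visits, with consecutive repetitions deleted.

\subsection{Eigenvalue computations and regular states}

For frozen $s$, the eigenvalue of \eqref{e:x} at $\xi$ along the $k$th axis is
$\sigma_k(\xi,s)=(-1)^{\xi_k}h_k(\xi,s)$. Let $\Phi_T$ be the flow of \eqref{e:s} with
$x=\xi$, in the slow time $T=\eps t$. We call the state $(\xi,s)$ \emph{regular} if there
are a time $T^*>0$ and an active neuron $i$ such that, with $s^*=\Phi_{T^*}s$ and
$\hat\xi=\xi\setminus\{i\}$, the following hold.
\begin{itemize}
\item[(R1)] All the eigenvalues $\sigma_k(\xi,\Phi_Ts)$, $0\le T\le T^*$, are negative,
except that $\sigma_i$ vanishes at $T^*$, where it has a positive derivative.
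\item[(R2)] No $\sigma_k(\hat\xi,s^*)$ is zero. The set $R$ of those $k$ for which it is
positive is nonempty and disjoint from $\xi$.
\item[(R3)] For each $l\in R$, all the eigenvalues of $\xi^l=\hat\xi\cup\{l\}$ at $s^*$
are negative.
\end{itemize}
Regular states form an open set, on which $T^*$ and $s^*$ are continuous. Since $h_k$ is
affine along each edge of the cube, there are connections $\xi\to\hat\xi\to\xi^l$ at
$s^*$. These are elementary chains in the sense of \cite{CKL}, except that several
targets may compete. For $l\in R$ we put
\[
g_l=-\sigma_l(\xi,s^*)>0,\qquad a_l=\sigma_l(\hat\xi,s^*)>0,\qquad
\alpha_l=1+a_l/g_l .
\]
Start the network with $s(0)=s$ and $|x(0)-\xi|\le\beta$. We say that it \emph{makes the
transition to} $\xi^l$ if, at a time $t^+=(T^*+C\beta)/\eps$, it visits $\xi^l$ and
$s(t^+)=s^*+O(\beta)$, and if until then it has visited only $\xi$, possibly $\hat\xi$,
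and $\xi^l$, in this order. The constant $C$ is chosen in Appendix~\ref{a:race}.

\section{Results}

We proceed in three stages. We first compute the law of one transition. We then find
Hebbian networks in which regular transitions go on indefinitely, each of them being a
fair choice between two targets. Finally we assemble these choices into a given Markov
chain. The three theorems are proved in the three appendices.

\subsection{One transition -- the race law}

\begin{Theorem}\label{t:race}
Let $J$ be any real matrix and $\K$ a compact set of regular states. In the limit
{\rm(W0)}, the network started from a state in $\K$ makes the transition to $\xi^l$,
$l\in R$, with probability $p_l+o(1)$, uniformly over $\K$ and $|x(0)-\xi|\le\beta$. Here
\begin{equation}\label{e:race}
p_l=\Pr\Big\{\frac{E_l}{\alpha_l}+\frac{\kappa}{a_l}
<\frac{E_k}{\alpha_k}+\frac{\kappa}{a_k}\ \text{ for all }k\in R\setminus\{l\}\Big\},
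\end{equation}
and the $E_k$ are independent exponential variables of mean $1$.
\end{Theorem}

For $\kappa\to0$ this is Luce's choice rule \cite{Luce},
$p_l\to\alpha_l/\sum_k\alpha_k$. For $\kappa\to\infty$ the target with the largest
eigenvalue wins, if it is unique. For two targets with $a_1\ge a_2$,
\begin{equation}\label{e:two}
p_2=\frac{\alpha_2}{\alpha_1+\alpha_2}
\exp\Big(-\kappa\,\alpha_1\Big(\frac1{a_2}-\frac1{a_1}\Big)\Big).
\end{equation}
When $\kappa$ has a finite limit, the probability of following a given finite chain of
regular transitions tends to the product of the corresponding $p_l$. In that case the
chain is followed with probability tending to one if and only if each intermediate
pattern $\hat\xi$ has a single unstable direction.

\subsection{Hebbian networks that perform a random walk}

Call a finite directed graph $\Gamma$ \emph{$K$-admissible} if
\begin{itemize}
\item[-] every vertex has two successors and two predecessors,
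\item[-] the underlying undirected graph has no cycle of length at most $6$, loops and
double edges included,
\item[-] there is no directed cycle of length less than $K$.
\end{itemize}
We place one neuron at each vertex and take as learned patterns the \emph{windows}
$\{i,j,k\}$ with $i\to j\to k$. The rule \eqref{e:hebb} gives
\begin{equation}\label{e:J}
J_{uv}=\begin{cases}
12& u=v,\\
4& u,v\text{ are joined by an arc},\\
1& u,v\text{ are the ends of a directed path with two arcs},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
This matrix is unchanged if all the arcs are reversed.

For $q\in(0,1)$ write $w_n=S+(1-S)q^n$. Let $\Omega$ be the set of positive
$(I,\lambda,\mu,\rho)$ for which the equation
\begin{equation}\label{e:q}
12w_3+4w_2+w_1=\mu+I+3\lambda
\end{equation}
has a root $q\in(0,1)$, necessarily unique, and
\begin{equation}\label{e:cond}
\lambda>1,\qquad I+3\lambda>5,\qquad
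\max(4w_1,\ 4w_2+w_1)<I+2\lambda<4w_1+w_2 .
\end{equation}
Let $\Omega'$ be the subset where in addition
\begin{equation}\label{e:wta}
12(1-w_3)+3(w_1-w_2)<\lambda .
\end{equation}
Both sets are open, and Section~\ref{s:ex} shows that they are not empty.

The \emph{forward cue} of a window $i\to j\to k$ is an initial condition with $x$ within
$\beta$ of $\{i,j,k\}$, with $(s_i,s_j,s_k)=(w_2,w_1,1)$, and with all the other $s_v$
equal to $1$. These values of $s$ result from switching on $i$, $j$ and $k$ at intervals
$\tau_rS\log(1/q)$. The \emph{backward cue} is the same with $i$ and $k$ exchanged.

After a forward cue, let $d_n$ be the total variation distance between the laws of the
next $n$ patterns of the itinerary and of the next $n$ windows of the simple random walk
along the arcs of $\Gamma$. An itinerary that ends is padded with a dummy symbol. Let
$f_n$ be the probability that these $n$ patterns are not the successive windows of a
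directed path continuing the cue. The error and the failure rate per step are
\[
\mathrm{err}=\sup_n d_n/n,\qquad \mathrm{fail}=\sup_n f_n/n .
\]

\begin{Theorem}\label{t:walk}
Fix parameters in $\Omega$. There are $K$, $\chi_0>0$ and $C$, depending only on these
parameters, such that for every $K$-admissible graph all the learned patterns are stable
at $s=(1,\dots,1)$ and the following hold after any forward cue.
\begin{itemize}
\item[(a)] In the limit {\rm(W0)}, $\mathrm{err}\to0$.
\item[(b)] Change each entry of $J$ by at most $\chi\le\chi_0$, not necessarily
symmetrically. In the limit {\rm(W0)} we still have $\mathrm{fail}\to0$. If also
$\kappa\le\bar\kappa$, then $\limsup\mathrm{err}\le C(1+\bar\kappa)\chi$.
\item[(c)] Let the parameters be in $\Omega'$, and let $\nu,\omega>0$. If $K$ is large
enough, depending also on $\nu$ and $\omega$, then in the limit {\rm(W1)}
$\mathrm{fail}\to0$ and $\limsup\mathrm{err}\le\omega$.
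\end{itemize}
After a backward cue the same statements hold for the walk against the arcs.
\end{Theorem}

The mechanism is as follows. The oldest neuron $i$ of the pattern is the first to switch
off. Of the two that remain, $k$ is less depressed than $j$, so the successors of $k$
receive more input than the predecessors of $j$. The two successors of $k$ may have had
very different histories. But depression is presynaptic, so the history of a neuron does
not enter its own eigenvalue while it is silent, and the race between them is fair.

\subsection{Any Markov chain, forwards and backwards}

Let $P$ be an irreducible stochastic matrix with rational entries, indexed by a finite
set of concepts. Let $\pi$ be its stationary law and $Q\ge2$ a common denominator of the
numbers $\pi_AP_{AB}$. The time-reversed chain has the matrix
\[
P^*_{BA}=\pi_AP_{AB}/\pi_B .
\]
We shall partition the neurons into \emph{assemblies}, one for each concept, and mark
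certain arcs as \emph{links}. Each transition moves the most recently activated neuron
across an arc. When this arc is a link, the concept whose assembly is entered is said to
be \emph{recalled}. If $P$ has zero diagonal, the links are exactly the arcs between
different assemblies, so that the recalled concepts are just the assemblies through which
the activity passes.

\begin{Theorem}\label{t:markov}
Fix parameters in $\Omega$. For every such $P$ there is a network of $O(Q\log Q)$
neurons, with the Hebbian matrix \eqref{e:J} and with all learned patterns stable without
depression, for which the following hold in the limit {\rm(W0)}.
\begin{itemize}
\item[(i)] After a forward cue, the sequence of recalled concepts converges, in
finite-dimensional distributions, to a Markov chain with transition matrix $P$.
\item[(ii)] After a backward cue, it converges to a Markov chain with matrix $P^*$.
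\item[(iii)] For each concept $A$ there are a forward and a backward cue whose newest
neuron is in the assembly of $A$, and for which the first recalled concept has the
limiting law $P_{A\,\cdot}$ and $P^*_{A\,\cdot}$ respectively.
\end{itemize}
The constant in $O(Q\log Q)$ depends only on the parameters. For parameters in $\Omega'$
and any $\nu$, $n$ and $\omega>0$, there is a larger network of the same kind for which,
in the limit {\rm(W1)}, the law of the first $n$ recalled concepts is eventually within
$\omega$ of the law above in total variation.
\end{Theorem}

Chains of higher order and hidden Markov chains are obtained by giving the same name to
several concepts, provided that the underlying chain is finite, irreducible and rational.

\subsection{The roles of overlap and noise}

Three is the smallest pattern size for which regular transitions can recur with a
symmetric matrix. For size one, $\hat\xi$ is the silent state, which is stable. For size
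two, (R2) gives $J_{ij}s_j^*<I+\lambda<J_{lj}s^*_j$, so the weight inside the current
pattern increases at every step. This is Proposition~1 of \cite{CKL}.

Noise cannot be dispensed with either. Say that neuron $i$ is \emph{recurrent} on a
trajectory if $x_i(t_n)\ge1/2$ for some times $t_n\uparrow\infty$ with
$t_{n+1}/t_n\to1$.

\begin{Proposition}
Suppose that there is no noise, and that $J$ is nonnegative with column sums at most
$\Sigma$, where $\Sigma>0$. On any trajectory with $x(0)\in(0,1)^N$, fewer than
$\Sigma/\lambda$ neurons are recurrent.
\end{Proposition}

\begin{proof}
We use an averaging argument familiar from Lotka--Volterra systems \cite{HS}. The variable
$u_i=\log(x_i/(1-x_i))$ has the bounded derivative $h_i$, so $\liminf u_i(t)/t\ge0$ if
$i$ is recurrent. For any set of $n\ge\Sigma/\lambda$ neurons,
$\sum_i\dot u_i\le-nI+(\Sigma-n\lambda)\sum_jx_j\le-nI$. Hence they cannot all be
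recurrent.
\end{proof}

For \eqref{e:J} we have $\Sigma/\lambda=36/\lambda<36$, while every connected component of
an admissible graph has at least $1+4+12+36=53$ vertices. Without noise, therefore, no
such trajectory can follow a typical path of the random walk at a steady pace.

\section{Examples}\label{s:ex}

The values below are checked by arithmetic, not by simulation. We take $I=0.3$ and
$\rho=4$, as in the five-neuron example of \cite{CKL}. Then $w_n=0.2+0.8q^n$.

\subsection{Parameter values}

Let $\lambda=1.65$. Conditions \eqref{e:cond} reduce to $4q^2+q<3.25<q^2+4q$ and
$q<0.875$. They hold for $0.70\le q\le0.78$. By \eqref{e:q}, every $\mu\in[3.6,\,5.2]$
therefore gives a point of $\Omega$. For instance $\mu=4.6$ gives $q=3/4$ and
$(w_1,w_2,w_3)=(0.8,\,0.65,\,0.5375)$. The successors of $k$ then receive the input
$3.85$, the predecessors of $j$ receive $3.4$, and the inhibition $I+2\lambda=3.6$ lies
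between the two.

Let $\lambda=2.2$. Then \eqref{e:cond} and \eqref{e:wta} hold for $0.94\le q\le0.955$, so
every $\mu\in[8.1,\,8.5]$ gives a point of $\Omega'$.

\subsection{An irreversible chain}

Let $A\to B\to C\to A$ each have probability $2/3$, and the opposite transitions
probability $1/3$. Here $Q=9$, and the graph $\Gamma_0$ of Appendix~\ref{a:markov} has
four vertices for each concept. The network lives on a finite cover of $\Gamma_0$. In the
limit (W0) it circulates in the sense $ABC$ with bias $2:1$ after a forward cue, and in
the opposite sense with the same bias after a backward cue.

\section{Discussion}

The fragility found in \cite{CKL} is not a consequence of Hebbian symmetry. With an
overlap of two neurons, neither a gradient of weights nor auxiliary patterns are needed,
and the admissible values of $(I,\lambda,\mu,\rho)$ do not depend on the length or the
statistics of the sequence.

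The results have limits. They are asymptotic, and how small $\eps$ must be depends on the
network. The patterns are constructed from $P$, and we do not say how such a code would be
acquired. In particular there is no conflict with the findings of \cite{Basu} on random
patterns. The self-couplings produced by \eqref{e:hebb} are used in an essential way, the
constant in the size of the network is large, and Gaussian noise is not treated.

\subsection{Predictions for priming}

Formula \eqref{e:race} singles out one combination of the noise parameters,
$\kappa=\nu\log(1/\eta)$. Increasing it moves the network from a graded choice among the
associates of a prime towards always choosing the strongest one. Theorem~\ref{t:markov}
ties backward to forward recall: in these networks the backward associates of $B$ appear
with the posterior probabilities $\pi_AP_{AB}/\pi_B$, and no separate learning is
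required for them.

\subsection{Asymmetric priming with symmetric weights}

The overlaps between the windows specify the graph up to a reversal of its arcs. The one
missing bit, the direction of time, is supplied by the cue and is then passed on by the
synaptic variables at each transition. An asymmetry between $P_{AB}$ and $P_{BA}$, and
even a net circulation among concepts, is thus not by itself evidence of asymmetric
synapses.

\appendix

\section{Derivation of the race law}\label{a:race}

Sections \ref{a:loss}--\ref{a:grow} apply to both (W0) and (W1). By compactness we may
assume that the initial states converge in $\K$. Then $i$ and $R$ are fixed, and the
inequalities in (R1)--(R3) have uniform margins. We write w.h.p.\ for ``with probability
tending to one'', and $c$ for small positive constants. Put
\[
\gamma=\eps^{1/10},\qquad b=-\sigma_i(\hat\xi,s^*)>0,
\]
and note that $L+1/\nu=O(\eps^{-1/20})$.

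Let $y_k=|x_k-\xi_k|$. A spike maps $y_k$ to $(1-2\eta)y_k+\eta$. Between spikes $y_k$ has
the \emph{growth rate}
\[
\dot y_k/y_k=(1-y_k)(-1)^{\xi_k}h_k=\sigma_k(\xi,s)+O(|y|).
\]
By the Chernoff bound, w.h.p.\ every interval of length $1/\beta$ before time
$(T^*+1)/\eps$ contains $O(1/\beta)$ spikes. We work on this event. If the growth rate of
$y_k$ is at most $-r\le-\beta$ on $[t',t]$, summing over such intervals gives
\begin{equation}\label{e:damp}
y_k(t)\le y_k(t')e^{-r(t-t')}+O(\eta/\beta),\qquad \eta/\beta=o(\beta).
\end{equation}
The same holds with $\xi$ replaced by any other vertex.

\subsection{Loss of stability}\label{a:loss}

Let $\bar s(t)=\Phi_{\eps t}s$. By \eqref{e:s},
$|s(t)-\bar s(t)|\le\eps\rho\int_0^t|y|$. By (R1),
$\sigma_i(\xi,\Phi_Ts)\le-c(T^*-T)$ for $T\le T^*$, and
$\sigma_i(\xi,\Phi_Ts)\ge c(T-T^*)$ for $T$ slightly larger than $T^*$. The other
eigenvalues stay below $-c$. Put $t^{(m)}=(T^*+mM\beta)/\eps$, where $M$ is a large
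constant.

As long as $|y|\le2\beta$, the growth rates are $\sigma_k(\xi,\bar s)+O(\beta)$, with a
constant independent of $M$. For large $M$ they are at most $-\beta$ up to time
$t^{(-1)}$. By \eqref{e:damp}, $|y|\le\beta+o(\beta)$ until then. On $[t^{(-1)},t^{(3)}]$
we have $s=s^*+O(\beta)$ whatever $x$ does, because $\dot s=O(\eps)$.

Let $t_1$ be the first time at which $y_i\ge\gamma$. Until $\min(t_1,t^{(3)})$ the other
$y_k$ stay below $2\beta$ by \eqref{e:damp}, and $s-\bar s=O(\beta)+O(M\beta\gamma)$. As
$h_i$ is affine in $x$,
\[
-h_i=\sigma_i(\xi,\bar s)+(b+o(1))\,y_i+O(\beta),
\]
again with a constant independent of $M$. For large $M$, the growth rate of $y_i$ is
therefore at least $\beta/2$ from $t^{(1)}$ until $\min(t_1,t^{(3)})$. W.h.p.\ neuron $i$
receives a spike within a time $1/\beta$ after $t^{(1)}$. This makes $y_i\ge\eta$, and
$y_i$ then reaches $\gamma$ within a time $2L/\beta=o(\beta/\eps)$. Hence w.h.p.\
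$t^{(-1)}\le t_1\le t^{(2)}$.

We now fix $M$ and put $t^+=t^{(3)}$. The rest of the transition will take a time
$O(1/\gamma)=o(\beta/\eps)$, so $s=s^*+O(\beta)$ throughout.

\subsection{Descent along the first edge}

At $s^*$, the equation on the edge from $\xi$ to $\hat\xi$ is $\dot y_i=by_i^2(1-y_i)$.
Let $\psi$ be its solution with $\psi(0)=1/2$. Define $D$ by $\psi(-D)=\gamma$, so that
$D\sim1/(b\gamma)$, and shift time so that $t_1=-D$. Since $t_1$ is a stopping time and
$D$ is deterministic, the spikes after $-D$ form independent Poisson processes of rate
$\nu$.

Fix a small $\delta>0$ and let $\psi(t_0)=1-\delta$. We claim that on $[-D,t_0]$
\begin{equation}\label{e:fall}
y_i(t)=\psi(t)+O(\eps^{1/5}),\qquad y_k(t)=O(\beta)\quad(k\ne i).
\end{equation}
Suppose that $y_k\le C_1\beta$ for $k\neq i$, and $\gamma/2\le y_i\le1-\delta/2$, up to
some time in this interval. Then $-h_i=by_i+O(\beta)$. So $\psi^{-1}(y_i)$ has derivative
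$1+O(\beta/\gamma)$, and it makes $O(1/\beta)$ jumps of size $O(\eta/\gamma^2)$. Thus
$\psi^{-1}(y_i(t))=t+O(\beta/\gamma^2)=t+O(\eps^{1/5})$. In particular $y_i$ remains small
until a bounded time before $0$, and until then \eqref{e:damp} keeps the other $y_k$
below $3\beta$. In the remaining bounded time they grow by a factor which does not depend
on $C_1$. For large $C_1$ the supposed bounds are therefore never reached, which proves
\eqref{e:fall}.

\subsection{Growth of the targets}\label{a:grow}

Let $X=\sum_{l\in R}x_l$, and let $t_2$ be the first time after $t_0$ at which
$X\ge\delta$. On $[t_0,\min(t_2,D)]$ the state stays within $O(\delta)$ of $\hat\xi$.
Indeed, (R2) and \eqref{e:damp} give $x_i\le2\delta e^{-b(t-t_0)/2}+o(\beta)$, and
$y_k=O(\beta)$ for $k\notin R\cup\{i\}$. Each $x_l$, $l\in R$, has growth rate at least
$a_l/2$ and jumps upwards, so $\int X=O(\delta)$ over this interval. Here and below the
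constants in $O(\delta)$ do not depend on $\delta$.

On $[-D,\min(t_2,D)]$ the growth rate of $x_l$ is
$r_l=-g_l+(a_l+g_l)y_i+O(\beta+X)$. Define
\[
H_l(t)=a_lt+(a_l+g_l)\int_t^\infty(1-\psi),\qquad
Z_l=\sum_{u}e^{-H_l(u)},
\]
where $u$ runs over the spikes of neuron $l$ in $(-D,D]$. The variables $Z_l$ are
independent. The function $H_l$ is convex, with $H_l'=-g_l+(a_l+g_l)\psi$ and asymptotic
slopes $-g_l$ and $a_l$. Also $H_l(t)\ge a_lt$ for all $t$, and
$H_l(t)=a_lt+O(\delta)$ for $t\ge t_0$.

The estimates above and \eqref{e:fall} give
$\int|r_l-H_l'|=O(\delta)+O(\eps^{1/5}D)=O(\delta)$. The factors $1-2\eta$ due to spikes
have product $1-o(1)$. By variation of constants, for $t_0\le t\le\min(t_2,D)$,
\begin{equation}\label{e:duh}
x_l(t)=e^{a_lt+O(\delta)}\Big(x_l(-D)\,e^{-H_l(-D)}
+\eta\sum_{-D<u\le t}e^{-H_l(u)}\Big).
\end{equation}
The mean of $Z_l$ is bounded. Keeping only the first spike after time $0$ shows that
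$-\nu\log Z_l$ is bounded above in probability. Hence the \emph{arrival time}
\[
\theta_l=(L-\log Z_l)/a_l
\]
is w.h.p.\ $o(D)$, and $\theta_l-L/(2a_l)\to+\infty$ in probability.

The first term in the bracket in \eqref{e:duh} is at most $e^{-cD}$, which is w.h.p.\
$o(\eta Z_l)$. If $t\ge\theta_l-L/(2a_l)$, each term of $Z_l$ missing from \eqref{e:duh}
is at most $e^{-a_lt}\le\eta^{1/2}Z_l$. There are $O(1/\beta)$ such terms, and
$\eta^{1/2}/\beta\to0$. So w.h.p., for $t_0\le t\le\min(t_2,D)$,
\begin{equation}\label{e:arr}
\begin{aligned}
x_l(t)&\le e^{a_l(t-\theta_l)+O(\delta)},\\
x_l(t)&= e^{a_l(t-\theta_l)+O(\delta)}\quad\text{if }t\ge\theta_l-L/(2a_l).
\end{aligned}
\end{equation}
For small $\delta$ it follows that
$\min_l\theta_l-O(\log(1/\delta))\le t_2\le\min_l\theta_l$. In particular
$t_2\to\infty$, so $x_i(t_2)=o(1)$. Thus at time $t_2$ we have $X=\delta+o(1)$, and the
coordinates outside $R$ are within $o(1)$ of those of $\hat\xi$.

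\subsection{The winner in the limit (W0)}\label{a:win}

Let $u^-<0<u^+$ be the spikes of neuron $l$ nearest to $0$. Since $\nu D\to\infty$,
w.h.p.\ they lie in $(-D,D]$, and $(\nu|u^-|,\nu u^+)$ converges in law to a pair
$(E',E'')$ of independent exponential variables of mean $1$. Given $u^\pm$, both large in
absolute value, the convexity of $H_l$ shows that the other terms of $Z_l$ have total
mean $O(\nu)(e^{-H_l(u^-)}+e^{-H_l(u^+)})$. Hence w.h.p.\
$-\log Z_l=\min(H_l(u^-),H_l(u^+))+O(1)$, and in law
\[
\nu\theta_l-\frac{\kappa}{a_l}=-\frac{\nu\log Z_l}{a_l}\longrightarrow
\min\Big(\frac{g_l}{a_l}E',\,E''\Big).
\]
The limit is exponential with rate $1+a_l/g_l=\alpha_l$. The limits for different $l$ are
independent and have densities. Uniformly in the shifts $\kappa/a_l$, therefore,
$\theta_l$ is the smallest arrival time with probability $p_l+o(1)$, and the gaps between
the arrival times tend to infinity in probability.

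If $\theta_l$ is the smallest, \eqref{e:arr} gives $x_k(t_2)=o(1)$ for the other
$k\in R$. So $x(t_2)$ is within $o(1)$ of the point $x_l=\delta$ of the edge from
$\hat\xi$ to $\xi^l$. On this edge $h_l>0$, by (R2) and (R3). By continuous dependence,
the network enters a small fixed neighbourhood of $\xi^l$ within a bounded time. There
all the growth rates are negative, so by \eqref{e:damp} it is within $\beta$ of $\xi^l$
after a further time $O(\log(1/\eps))$, and remains so until $t^+$. It has stayed close to
the two edges all along. This proves Theorem~\ref{t:race}.\qed

\section{Derivation of the algebraic constraints}\label{a:walk}

We prove Theorem~\ref{t:walk} for a forward cue. The backward case follows by reversing
the arcs.

\subsection{Inputs to the neurons}

Let $\xi=\{i,j,k\}$ with $i\to j\to k$. Since there is no cycle of length at most $6$, an
inactive neuron $v$ adjacent to $\xi$ receives one of the following inputs
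$\sum_uJ_{vu}s_u\xi_u$:
\[
\begin{array}{ll@{\qquad}ll}
\text{successor of }k:&4s_k+s_j,&\text{other predecessor of }k:&4s_k,\\
\text{other successor of }j:&4s_j+s_i,&\text{other predecessor of }j:&4s_j+s_k,\\
\text{other successor of }i:&4s_i,&\text{predecessor of }i:&4s_i+s_j .
\end{array}
\]
Any other inactive neuron receives at most one term, of weight $1$. All these inputs are
at most $5<I+3\lambda$, so the inactive directions are stable for every $s$. For the
active neurons,
\[
h_i=12s_i+4s_j+s_k-\mu-I-3\lambda,
\]
\[
h_j-h_i=8(s_j-s_i)+3s_k,\qquad h_k-h_i=11(s_k-s_i).
\]
At $s=(1,\dots,1)$ all three fields are positive, because $\mu+I+3\lambda<17$ by
\eqref{e:q}. So every learned pattern is stable without depression.

\subsection{Regularity at the reference values}

Put $z_v=(s_v-S)/(1-S)$. Under $\Phi_T$, the $z_v$ of an active neuron is multiplied by
$e^{-T/S}$, and the $1-z_v$ of an inactive neuron by $e^{-T}$. Consider the
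\emph{reference values} $(z_i,z_j,z_k)=(q^2,q,1)$, with $z_l=1$ for the two successors
$l$ of $k$.

Along the flow $s_i<s_j<s_k$, and $h_i$ has a negative derivative. By \eqref{e:q} it
vanishes at $T^*=S\log(1/q)$, when $(s_i,s_j,s_k)=(w_3,w_2,w_1)$. This is (R1).

At $\hat\xi=\{j,k\}$ the inhibition is $I+2\lambda$. The inputs are those of the table
with the terms in $s_i$ deleted, and $i$ itself receives $4s_j+s_k$. By \eqref{e:cond},
the two successors of $k$ are unstable directions and all the other inactive neurons are
stable directions. Moreover, by \eqref{e:q},
\[
h_j=12(w_2-w_3)+4(w_1-w_2)+\lambda-w_1>0,\qquad h_k-h_j=8(w_1-w_2)>0 .
\]
This is (R2). Finally $(s_j^*,s_k^*,s_l^*)=(w_2,w_1,1)$, so the new window $\{j,k,l\}$
carries the reference values again. This gives (R3).

The eigenvalues at a vertex involve only the synaptic variables of its active neurons,
and there are at most three of these. Hence (R1)--(R3) persist, with the same $i$ and $R$,
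when the five reference values and the entries of $J$ are changed slightly. The allowed
change does not depend on $\Gamma$.

\subsection{An invariant set of regular states}

Put $\Theta=12q^3+4q^2+q$. The field $h_i$ vanishes when $12z_i+4z_j+z_k=\Theta$. So the
two older neurons of the next window have the values
\[
(z_j^*,z_k^*)=F(z_i,z_j,z_k)=\frac{\Theta}{12z_i+4z_j+z_k}\,(z_j,z_k).
\]
The planar map $F(\cdot,\cdot,1)$ is the projective action of the matrix
\[
\begin{pmatrix}0&1&0\\0&0&1\\12/\Theta&4/\Theta&1/\Theta\end{pmatrix},
\]
which is nonnegative and primitive and has the positive eigenvector $(q^2,q,1)$. By the
Perron--Frobenius theorem, the derivative of this map at its fixed point $(q^2,q)$ has
spectral radius less than $1$. Hence there are arbitrarily small closed balls
$\mathcal B$ about $(q^2,q)$, in a suitable norm, and arbitrarily small $\zeta>0$, such
that $F(\mathcal B\times[1-\zeta,1])$ lies in the interior of $\mathcal B$.

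Put $\Delta=\frac12S\log(1/q)$, and choose $K\ge4$ with $\zeta e^{(K-3)\Delta/2}>1$. Let
$\K$ be the compact set of states $(\{i,j,k\},s)$, with $i\to j\to k$ and
$s\in[S,1]^N$, such that $(z_i,z_j)\in\mathcal B$ and
\begin{equation}\label{e:rec}
1-z_v\le\zeta e^{d\Delta/2}\quad\text{if a directed path of $d$ arcs leads from $k$ to
$v$, }\ 0\le d\le K-3 .
\end{equation}
It contains the forward cues. If $\mathcal B$ and $\zeta$ are small, every state of $\K$
is regular and has $T^*\ge\Delta$.

Let $l$ be a successor of $k$. We check that $(\{j,k,l\},s^*)$ satisfies the conditions
defining $\K$ with a fixed margin. First, $(z_j^*,z_k^*)$ lies in a fixed compact subset
of the interior of $\mathcal B$. Next, let $v$ be $d\le K-4$ arcs ahead of $l$. It is
$d+1$ arcs ahead of $k$. It does not belong to $\{i,j,k\}$, since there is no directed
cycle shorter than $K$. So it recovers during the time $T^*$, and
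\[
1-z_v^*\le\zeta e^{(d+1)\Delta/2-\Delta}=e^{-\Delta/2}\,\zeta e^{d\Delta/2}.
\]
For $d=K-3$, \eqref{e:rec} holds with a margin by the choice of $K$. These margins absorb
the error $O(\beta)$ in $s(t^+)$. They also absorb a change of the entries of $J$ by at
most $\chi_0$, for some $\chi_0>0$ independent of $\Gamma$.

Thus, whenever the network makes a transition from a state of $\K$, it is again in a
state of $\K$ at time $t^+$. By the strong Markov property, an estimate for one
transition which is uniform on $\K$ applies to every transition, conditionally on the
past. Coupling with the random walk step by step bounds $\mathrm{err}$ and
$\mathrm{fail}$ by the corresponding one-step quantities.

\subsection{Proof of (a) and (b)}

For both successors $l$ of $k$,
\[
a_l=4s_k^*+s_j^*-I-2\lambda,\qquad g_l=I+3\lambda-4s_k^*-s_j^* .
\]
These numbers do not depend on $l$. So $p_l=1/2$ for every $\kappa$, and
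Theorem~\ref{t:race} gives (a). After a perturbation of $J$ the two $p_l$ still sum to
$1$, so $\mathrm{fail}\to0$. The two values of $a_l$, and the two values of $g_l$, now
differ by $O(\chi)$ and are bounded away from $0$. By \eqref{e:two},
$|p_l-1/2|\le C(1+\kappa)\chi$. This proves (b).

\subsection{Proof of (c)}

Call the two successors $1$ and $2$, and write $a$ for the common value of $a_l$. In the
limit (W1), $Z_1$ and $Z_2$ converge in law to independent copies of
$Z=\sum_ue^{-H(u)}$, where $H=H_1=H_2$ and the sum is over a Poisson process of rate $\nu$
on the whole line. This variable is positive, finite and infinitely divisible, and its
L\'evy measure is infinite. Such a law has no atoms \cite[Theorem 27.4]{Sato}. So the
limit $Y$ of $\log(Z_1/Z_2)$ has a continuous symmetric law, which depends continuously
on $s^*$. As $\theta_1-\theta_2$ is bounded in probability, the second line of
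\eqref{e:arr} applies to both targets at $t_2$, and w.h.p.
\begin{equation}\label{e:ratio}
\log\big(x_1(t_2)/x_2(t_2)\big)=\log(Z_1/Z_2)+O(\delta).
\end{equation}

Since $J_{12}=0$, the frozen system on the face spanned by these two neurons at
$\hat\xi$ is
\[
\dot x_l=x_l(1-x_l)\big(a+m_lx_l-\lambda(x_1+x_2)\big),\qquad m_l=12s_l^*-\mu .
\]
By (R2) and (R3), $0<a<\lambda<a+m_l$. At the reference values, \eqref{e:wta} states
exactly that $a+m_l<2\lambda$, and this persists on $\K$ if $\mathcal B$ and $\zeta$ are
small. So $(0,0)$ and $(1,1)$ are sources, $(1,0)$ and $(0,1)$ are sinks, and the open
edges contain no equilibrium. Since $(m_1-\lambda)(m_2-\lambda)<\lambda^2$, there is at
most one interior equilibrium, and it is a saddle. The function
\[
a(x_1+x_2)+\tfrac12(m_1x_1^2+m_2x_2^2)-\tfrac\lambda2(x_1+x_2)^2
\]
increases strictly along nonconstant orbits, so every orbit converges.

An orbit crosses the segment $x_1+x_2=\delta$ at most once. Hence all the points of this
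segment lie in the basins of the two sinks, except for at most two points on the stable
manifold of the saddle. From a compact subset of a basin, the network is captured as in
Section~\ref{a:win}. By \eqref{e:ratio}, the upper limit of the probability that neither
transition is made is at most $2\sup_r\Pr\{|Y-r|\le C\delta\}$. This tends to $0$ with
$\delta$. Hence $\mathrm{fail}\to0$.

At the reference values $m_1=m_2$. The diagonal is then invariant and contains the stable
manifold of the saddle, so the points with $x_1>x_2$ converge to $(1,0)$. Choose $r>0$
with $\Pr\{Y>2r\}>1/2-\omega$, and then $\delta$ so small that the error in
\eqref{e:ratio} is less than $r$. The compact set
$\{x_1+x_2=\delta,\ x_1\ge e^rx_2\ge0\}$ lies in the basin of $(1,0)$. This inclusion and
the inequality for $Y$ persist near the reference values. They therefore hold on $\K$ if
we choose $\mathcal B$ and $\zeta$ small enough, and then $K$ large enough. The same
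applies to the other target. So each target is chosen with probability at least
$1/2-\omega-o(1)$, which proves (c).\qed

\section{Implementation of a Markov chain with the Hebbian rule}\label{a:markov}

We combine three classical devices: the butterfly network, rejection sampling and finite
covers of graphs.

\subsection{One module for each concept}

Put $n_{AB}=Q\pi_AP_{AB}$ and $n_A=Q\pi_A$. These are integers, and
\[
\sum_Bn_{AB}=\sum_Bn_{BA}=n_A\ge1 .
\]
Let $m=m_A$ be the least positive integer with $2^m\ge n_A$. The module of $A$ consists of
$2^m$ directed lines, with addresses in $\{0,1\}^m$, running through $m$ stages. At stage
$p$, two lines whose addresses differ only in the $p$th digit pass through a common
vertex. Every vertex thus has two incoming and two outgoing lines. For $2^m-n_A$ of the
addresses, join the end of the line to its own beginning. The remaining $n_A$ lines give
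the entrances and the exits of the module.

A simple random walk resamples the $p$th digit of its address at stage $p$. After each
pass its address is uniform, whatever it was before. So a walk which enters the module
leaves it almost surely, through an exit that is uniformly distributed and independent of
the past. With the arrows reversed, the module has the same structure and the same
property.

Now join $n_{AB}$ exits of $A$ to $n_{AB}$ entrances of $B$, for all $A$ and $B$, using
each exit and each entrance once. These arcs are the links. We obtain a directed
multigraph $\Gamma_0$ with all in-degrees and out-degrees equal to $2$, and with
$\sum_Am_A2^{m_A-1}=O(Q\log Q)$ vertices.

After entering $A$, the walk along the arcs crosses its next link into $B$ with
probability $n_{AB}/n_A=P_{AB}$, independently of the past. After entering $B$, the walk
against the arcs crosses its next link into $A$ with probability $n_{AB}/n_B=P^*_{BA}$.
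The same holds for the first link crossed if the walk starts in the first stage of a
module, or in the last stage for the reversed walk.

\subsection{Removing the short cycles}

The arcs of $\Gamma_0$ can be split into the graphs of two permutations $\phi_1,\phi_2$ of
its vertex set $V$. To see this, regard the arcs as the edges of a bipartite graph between
tails and heads. That graph is a union of even cycles, whose edges we colour alternately.

Free groups are residually finite, that is, every nontrivial element has a nontrivial
image in some finite quotient. So there is a finite group $G$, fixed once and for all,
with elements $\gamma_1,\gamma_2$ such that no nonempty reduced word of length at most $6$
in them is the identity. Let $\Gamma$ have the vertex set $V\times G\times\mathbb Z/K$ and
the arcs
\[
(v,g,p)\longrightarrow(\phi_cv,\ g\gamma_c,\ p+1),\qquad c=1,2 .
\]
Each vertex has one incoming and one outgoing arc of each colour. An undirected cycle
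therefore spells a reduced word equal to the identity in $G$, and so has length at least
$7$. The length of a directed cycle is a multiple of $K$. Hence $\Gamma$ is
$K$-admissible. It has $K|G||V|=O(Q\log Q)$ vertices. We pull the modules and the links
back from $\Gamma_0$ to define the assemblies and the links of $\Gamma$.

The simple random walk on $\Gamma$ projects to that on $\Gamma_0$, in either direction.
The number of steps needed to cross $n$ links is almost surely finite, and its law does
not depend on $K$. Given $\omega>0$, choose $n'$ so that this number exceeds $n'$ with
probability less than $\omega/2$, from every starting vertex and in both directions. The
law of the first $n$ recalled concepts is then within $\omega/2+n'\,\mathrm{err}$ of the
required law. In the limit (W0), Theorem~\ref{t:walk}(a) gives $\mathrm{err}\to0$ with $K$
fixed, and $\omega$ is arbitrary. In the limit (W1), we apply Theorem~\ref{t:walk}(c) with
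$\omega/(4n')$ in place of $\omega$. This proves Theorem~\ref{t:markov}.\qed

\end{document}
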